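\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}

\title{A short proof of polarization for interacting\\ Gaussian mixture models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Interacting Gaussian mixture models (GMMs) with finite memories have been proposed by Wang et al.\ as a tractable stand-in for interacting language models. Their main theorem says that, from any state, a system of $m$ agents with memories of size $r$ is polarized after $(5r+2)m$ steps with probability bounded away from zero. We give a self-contained proof that takes about a page. Each agent first receives samples near the midpoint of the two means, which clears its memory, and then samples near whichever mean it has come to favor. Every possible sender produces such samples with probability bounded below, so the interaction between agents never has to be analyzed. The proof covers every $m\geq 1$, gives a deeper level of polarization in the same number of steps, and yields a constant at least as large as the original one.
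\end{abstract}

\section{Introduction}
\label{sec:introduction}

Large language models (LLMs) equipped with retrieval-augmented generation (RAG) can store what other models tell them and draw on it later. When such models converse repeatedly, they tend to sort into silos of agents that give similar answers \citep{mcguinness2024}. To study this effect mathematically, \citet{wang2025a} replace each LLM by a Gaussian mixture model (GMM) and each RAG database by a short list of samples. A related proxy, with one database shared by all agents, is used by \citet{wang2025b} to study model collapse.

Theorem 1 of \citet{wang2025a} bounds from below, uniformly in the starting state, the probability that their system polarizes in a fixed number of steps. Their proof, the only one we know of, passes through three propositions and two lemmas. It first moves every RAG close to the component means, steering by the total weight that the population places on each component. It then divides the agents into classes by weight, confines communication to two groups of agents, and bounds the weights of the senders while the receivers are pushed to the poles. Much of this work goes into finding a sender that is likely enough to produce the desired sample.

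In this paper, we observe that any sender will do: an interval to which both components give mass at least $\alpha$ has mass at least $\alpha$ under every mixture of them. The theorem thus becomes a deterministic question about steering one agent. We are also free to reset the RAG at the uninformative point $0$, after which leftover RAG elements can do little harm and a one-line estimate finishes the proof.

The general device is classical. It combines a Doeblin-type minorization with the view of noise as a control input \citep[see][Chapters 7 and 16]{meyn2009}; for its use in flocking and opinion dynamics, see \citet[Lemma 3.3]{chen2017} and \citet{chen2020}. From \citet{wang2025a} we keep the outline of resetting the RAG and then pushing the weight, along with two observations identified in Section \ref{sec:discussion}. Our proof does not invoke any result from these works.

\medskip
{\bf Outline of paper}. Section \ref{sec:model} sets up the Markov chain, and Section \ref{sec:polarization} defines polarization and states the theorem. Sections \ref{sec:discussion} and \ref{sec:conclusion} compare the two proofs and note the limits of the result. Appendix \ref{app:proof} contains the entire proof, and Appendix \ref{app:compare} compares our statement with the original.

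\section{Gaussian mixture agents and their Markov chain}
\label{sec:model}

Fix integers $m,r\geq 1$ and a real number $\sigma>0$. We write $c\pm a$ for the open interval $(c-a,c+a)$. Each of $m$ agents holds a weight $w\in(0,1)$ and a RAG $(x_1,\dots,x_r)\in\mathbb{R}^r$, and its mixture is
\[
w\,\mathcal{N}(-1,\sigma^2)+(1-w)\,\mathcal{N}(1,\sigma^2).
\]
The state $\mathfrak{G}_t\in((0,1)\times\mathbb{R}^r)^m$ lists all weights and RAGs at time $t$. One step of the chain of \citet[Section 2.3]{wang2025a} has four parts.
\begin{itemize}
\item[1.] A receiver and a sender are drawn independently and uniformly from the $m$ agents. They may coincide.
\item[2.] A point $y$, called the \emph{update}, is drawn from the sender's mixture.
\item[3.] In the receiver's RAG, $y$ overwrites an element farthest from $y$, with ties broken by any fixed rule. Call the resulting RAG $(x_1',\dots,x_r')$.
\item[4.] The receiver's weight $w$ is replaced by
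\[
w'=\frac1r\sum_{k=1}^r h_\sigma(w,x_k'),
\qquad\text{where}\qquad
h_\sigma(w,x)=\frac{w}{w+(1-w)e^{2x/\sigma^2}}.
\]
\end{itemize}

\begin{remark}
Section 2.3 of \citet{wang2025a} prints ``argmin'' in step 3. This is a misprint: their Algorithm 1 and their proof both remove the farthest element, and for $r\geq2$ the theorem is false if the nearest one is removed (see Appendix \ref{app:compare}).
\end{remark}

\section{Polarization}
\label{sec:polarization}

An agent is polarized when its weight strongly favors one component and its whole RAG lies near the mean of that component. To make this precise, fix $0<\rho<1/2$ and let $C=e^{2(1-\rho)/\sigma^2}$.

\begin{defn}[\citealp{wang2025a}]
Let $\ell\geq1$ be an integer. An agent is \emph{level-$\ell$ polarized} if either
\begin{itemize}
\item[i.] $w\leq 1/(1+C^{\ell})$ and its RAG is contained in $1\pm\rho$; or
\item[ii.] $w\geq 1/(1+C^{-\ell})$ and its RAG is contained in $-1\pm\rho$.
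\end{itemize}
We write $E_\ell^{(t)}$ for the event that all $m$ agents are level-$\ell$ polarized at time $t$.
\end{defn}

Since $C>1$, we have $E_\ell^{(t)}\subseteq E_1^{(t)}$. Our bound is expressed through the positive constants
\[
\alpha=\mathbb{P}\big(\mathcal{N}(-1,\sigma^2)\in 1\pm\rho/3\big),
\qquad
q_T=\frac{(Tm)!}{(T!)^m}\Big(\frac{\alpha}{m}\Big)^{Tm}.
\]

\begin{thm}
\label{thm:polar}
Let $\ell\geq1$ and $T=3r+\ell$. For every time $t$ and every state $\mathfrak{g}$,
\[
\mathbb{P}\Big(E_\ell^{(t+Tm)}\,\Big|\,\mathfrak{G}_t=\mathfrak{g}\Big)\geq q_T.
\]
In particular, taking $\ell=2r+2$,
\begin{equation}
\label{eq:original}
\mathbb{P}\Big(E_1^{(t+(5r+2)m)}\,\Big|\,\mathfrak{G}_t=\mathfrak{g}\Big)\geq q_{5r+2}>0.
\end{equation}
\end{thm}

We prove this in Appendix \ref{app:proof}. Inequality \eqref{eq:original} is Theorem 1 of \citet{wang2025a}. Their constant, like ours, depends on the fixed parameter $\sigma$ as well as on $m$, $\rho$ and $r$. Appendix \ref{app:compare} shows that this dependence is unavoidable and that $q_{5r+2}$ is never smaller than their constant.

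\begin{remark}
\label{rem:sender}
All that the proof needs from the sender is that, given the past and the receiver, the update is drawn from some mixture of the two components. The theorem therefore holds, with the same constant, under any mirroring probability and under $k$-nearest-neighbor communication.
\end{remark}

\section{Discussion}
\label{sec:discussion}

Two observations in our proof come from Appendix A of \citet{wang2025a}. The first is that $h_\sigma$ acts multiplicatively on the odds $(1-w)/w$, which underlies their Propositions 1 and 2; we record it in logarithmic form. The second, from their Proposition 3, is that an update can evict a nearby element only if the whole RAG is nearby.

The savings come from three changes. First, the bound $\alpha$ holds for all senders at once. This removes the population weights, the classes of agents, the restriction on who talks to whom, and the minimization over group sizes, which make up most of their Lemmas 1 and 2. Second, we reset the RAG at $0$ instead of at the means. While the RAG is being refilled, a step then costs at most $\rho$ in scaled log-odds, and afterwards a step gains more than $1-\rho$. Each bad step is repaid by one good step, and only the sign of the log-odds after the reset matters. Third, a pigeonhole argument replaces their induction over a growing family of intervals.

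These changes also settle two boundary cases. The explicit constant in the original proof contains the factors $\lfloor m/2\rfloor$ and $m/2-1$, and so it vanishes for $m=1$ and $m=2$. Our argument treats all $m$ alike.

\section{Conclusion}
\label{sec:conclusion}

The polarization theorem for interacting GMMs follows from a property of a single agent: from any state, a short sequence of updates in prescribed intervals polarizes it. Like the original bound, $q_T$ accounts only for one special family of trajectories and is very small. It shows that polarization occurs almost surely, but it does not explain how quickly silos form in simulations. Realistic rates will presumably require a study of the interaction that our proof is able to ignore.

\begin{thebibliography}{9}

\bibitem[Chen(2017)]{chen2017}
G.~Chen.
Small noise may diversify collective motion in Vicsek model.
\emph{IEEE Transactions on Automatic Control}, 62(2), 2017. arXiv:1412.0556.

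\bibitem[Chen et~al.(2020)]{chen2020}
G.~Chen, W.~Su, S.~Ding, and Y.~Hong.
Heterogeneous Hegselmann--Krause dynamics with environment and communication noise.
\emph{IEEE Transactions on Automatic Control}, 65(8), 2020. arXiv:1912.10753.

\bibitem[McGuinness et~al.(2024)]{mcguinness2024}
H.~McGuinness, T.~Wang, C.~E. Priebe, and H.~Helm.
Investigating social alignment via mirroring in a system of interacting language models.
arXiv:2412.06834, 2024.

\bibitem[Meyn and Tweedie(2009)]{meyn2009}
S.~Meyn and R.~L. Tweedie.
\emph{Markov Chains and Stochastic Stability}.
Cambridge University Press, second edition, 2009.

\bibitem[Wang et~al.(2025a)]{wang2025a}
E.~L. Wang, M.~Sharifi Kiasari, T.~Wang, H.~Helm, A.~Athreya, C.~Priebe, and V.~Lyzinski.
Gaussian mixture models as a proxy for interacting language models.
arXiv:2506.00077, 2025a.

\bibitem[Wang et~al.(2025b)]{wang2025b}
T.~Wang, A.~Horiguchi, L.~Pang, and C.~E. Priebe.
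LLM web dynamics: Tracing model collapse in a network of LLMs.
arXiv:2506.15690, 2025b.

\end{thebibliography}

\newpage
\appendix

\section{Proof of Theorem \ref{thm:polar}}
\label{app:proof}

We track an agent's weight through its scaled log-odds
\[
\lambda(w)=\frac{\sigma^2}{2}\log\frac{1-w}{w},
\]
a strictly decreasing function of $w$. The weight conditions i.\ and ii.\ for level-$\ell$ polarization read $\lambda\geq\ell(1-\rho)$ and $\lambda\leq-\ell(1-\rho)$, respectively. Substitution gives $\lambda(h_\sigma(w,x))=\lambda(w)+x$. Since the average $w'$ lies between the smallest and the largest of the values $h_\sigma(w,x_k')$, it follows that
\begin{equation}
\label{eq:drift}
\min_k x_k'\;\leq\;\lambda(w')-\lambda(w)\;\leq\;\max_k x_k'.
\end{equation}

\subsection{Clearing the RAG}

\begin{lem}
\label{lem:clear}
Let $c\in\mathbb{R}$. Once an agent has received $r$ consecutive updates in $c\pm\rho/3$, its RAG is contained in $c\pm\rho$.
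\end{lem}

\begin{proof}
If the $r$ updates are written to $r$ different positions, they fill the RAG. Otherwise one of them, $y$, overwrites an earlier one, $z$. As $z$ was farthest from $y$, every RAG element is at that moment within $|y-z|<2\rho/3$ of $y$, and so lies in $c\pm\rho$. The remaining updates lie in $c\pm\rho$ as well.
\end{proof}

\subsection{Steering to a pole}

\begin{proof}[Proof of Theorem \ref{thm:polar}]
Count each agent's updates from time $t$, and give them targets as follows. The first $r$ have target $0$. All later ones have target $1$ if the agent has $\lambda\geq0$ just after its $r$th update, and target $-1$ otherwise. Call an update \emph{good} if it lies in $c\pm\rho/3$, where $c$ is its target.

\smallskip
\emph{An agent whose first $T=3r+\ell$ updates are good is then level-$\ell$ polarized.}
By the symmetry $(w,x)\mapsto(1-w,-x)$, it suffices to treat the case in which $\lambda\geq0$ after the first $r$ updates and the later target is $1$. At that point the RAG lies in $0\pm\rho$, by Lemma \ref{lem:clear}. During the next $r$ updates all RAG elements exceed $-\rho$, so by \eqref{eq:drift} each of these updates lowers $\lambda$ by at most $\rho$. By Lemma \ref{lem:clear} again, the RAG now lies in $1\pm\rho$, and it stays there. Hence each of the last $r+\ell$ updates raises $\lambda$ by more than $1-\rho$. As $\rho<1-\rho$, the agent ends with
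\[
\lambda>-r\rho+(r+\ell)(1-\rho)>\ell(1-\rho),
\]
which proves the claim.

\smallskip
\emph{With probability at least $q_T$, the next $Tm$ steps give every agent exactly $T$ updates, all good.}
The mass that a Gaussian gives to an interval of fixed length decreases as the center of the interval moves away from the mean. Each target $c\in\{-1,0,1\}$ is within distance $2$ of both means. So both components, and therefore all their mixtures, give $c\pm\rho/3$ mass at least $\alpha$.

Fix a sequence of $Tm$ receivers in which every agent appears $T$ times. At each step, the prescribed receiver's next target is determined by the past. Given the past, the probability that this receiver is chosen and gets a good update is thus at least $\alpha/m$. So with probability at least $(\alpha/m)^{Tm}$, the whole sequence occurs and all updates are good. There are $(Tm)!/(T!)^m$ such sequences, and they are mutually exclusive, which proves the claim.

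\smallskip
An agent changes only when it receives an update, so the two claims together give the theorem.
\end{proof}

\section{Comparison with the original statement}
\label{app:compare}

Nothing in this appendix is needed for Theorem \ref{thm:polar}. Throughout, $T=5r+2$.

\medskip
\noindent{\bf The removal rule}. Suppose that $r\geq2$ and that step 3 overwrote the nearest element. Start every RAG at $(0,M,\dots,M)$ with $M\geq2$. If all $Tm$ updates lie in $0\pm M/3$, then each overwrites the first position, and no agent polarizes. This has probability $\mathbb{P}(|\mathcal{N}(1,\sigma^2)|<M/3)^{Tm}$, which tends to $1$ as $M\to\infty$. No uniform positive bound would then exist.

\medskip
\noindent{\bf Dependence on $\sigma$}. Start every RAG at $(0,\dots,0)$. Polarization requires at least one update in $(1\pm\rho)\cup(-1\pm\rho)$. Within $Tm$ steps this has probability at most $4\rho Tm/(\sigma\sqrt{2\pi})$, which tends to $0$ as $\sigma\to\infty$. Any valid constant must therefore depend on $\sigma$.

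\medskip
\noindent{\bf The size of the constant}. The proof in \citet{wang2025a} ends with the constant
\[
q^*=\frac{m!\,((4r+2)m)!}{((4r+2)!)^m}\cdot\frac{1}{m^{Tm}}\cdot
\left[\left(\frac{\lfloor m/2\rfloor}{m}\,\frac{\eta}{1+CB^r}\right)^{4r+2}
\left(\frac{m/2-1}{m}\,\xi\right)^{r}\right]^m,
\]
where $B=e^{2(1+\rho)/\sigma^2}$, $\eta=\mathbb{P}(|\mathcal{N}(0,\sigma^2)|<\rho)$ and $\xi=\mathbb{P}(|\mathcal{N}(0,\sigma^2)|<\rho/(2r))\leq\eta$. We check that $q^*\leq q_T$. Since $q^*=0$ for $m\leq2$, assume $m\geq3$.

The first factor counts those receiver sequences with $T$ appearances of each agent that open with a run of $r$ appearances of each agent, in some order. It is therefore at most $(Tm)!/(T!)^m$, and it remains to bound the bracket by $\alpha^T$. Put $u=e^{2/\sigma^2}$, so that $1+CB^r\geq1+u^2\geq\max(2u,u^2)$. Using $2^{8r+4}\geq3^{5r+2}$, we get
\[
(1+CB^r)^{4r+2}\geq(2u)^{3r+2}u^{2r}\geq(3u/2)^T.
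\]
The bracket is thus at most $(\eta/2)^T(3u/2)^{-T}=(\eta/(3u))^T$. Finally, if $\varphi$ is the density of $\mathcal{N}(0,\sigma^2)$, then
\[
\alpha=\int_{-\rho/3}^{\rho/3}\varphi(2+z)\,dz
=\frac1u\int_{-\rho/3}^{\rho/3}\varphi(z)\cosh(2z/\sigma^2)\,dz
\geq\frac1u\int_{-\rho/3}^{\rho/3}\varphi(3z)\,dz=\frac{\eta}{3u}.
\]
Hence $q^*\leq q_T$ for all values of the parameters.

\end{document}
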